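# On the Success Probability of Clique-Factorized Quantum Circuits for Discrete Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Piatkowski and Zoufal draw exact samples from a discrete graphical model with a quantum circuit that has one gate per maximal clique, each depending only on the parameters of that clique. The success probability decays exponentially in the number $m$ of cliques, and they ask whether this dependence can be removed. We answer the question for circuits that factorize in this way. Consider $n$ binary variables, parameters in $[-\beta,0]$, and $S$ qubits passed from gate to gate, where $n\le S\le cm$ and $m\le n^2$ for an absolute constant $c>0$. We construct a graph with cliques of size at most three on which every exact factorized circuit has worst-case success probability at most
$$\exp\big(n-c\,\beta m\sqrt{n/S}\big).$$
The gates and their order are arbitrary. A classical sampler attains this exponent up to a factor $O(\log^{3/2}(m/n))$ and an additive $O(n)$. For constant $\beta$ and $n\ll m\le n^2$, the original exponent is therefore optimal up to a constant factor among factorized circuits on $O(n)$ qubits. Removing the dependence on $m$ takes $\Omega(m)$ qubits, while $O(m\log m)$ classical bits suffice for cliques of bounded size.

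## 1 Introduction

Graphical models describe a high-dimensional distribution by small factors, one for each maximal clique of a graph. Many inference methods inherit this modularity: they visit the factors one by one and carry only a small state between them.

Piatkowski and Zoufal [1] give a quantum sampler of this kind. Their unitary Hammersley–Clifford theorem writes the circuit as $\prod_C U^C(\theta_C)$, so that changing one factor changes one gate. Each run either returns an exact sample or reports failure. However, the success probability can be exponentially small in the number $m$ of cliques. When $m$ is much larger than the number $n$ of variables, repeating the circuit is then slower than enumerating all $2^n$ states. They leave open whether the dependence on $m$ can be removed, and how the limitations of quantum and classical samplers compare.

In this work, we address both questions for samplers with this factorization. The deciding resource is the number $S$ of qubits that pass from one clique to the next. For cliques of size three, $m\le n^2$, and $n\le S\le cm$, the best worst-case exponent is $\beta m\sqrt{n/S}$, up to a polylogarithmic factor and an additive $O(n)$. Here $\beta$ is the range of the parameters. The lower bound holds for quantum samplers and the upper bound is classical.

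The closest earlier results concern sketches and streams. Approximating all cuts of a graph within a factor $1\pm\varepsilon$ takes $\Omega(n/\varepsilon^2)$ bits [2], with a further factor $\log n$ in [3]. Approximating Max-Cut within a factor below two in one pass takes $\Omega(n)$ bits [4] or qubits [5]. Jayaram, Woodruff and Zhou [6] prove space lower bounds for exact classical sampling of a coordinate from a turnstile stream. These results concern algorithms that succeed with constant probability. Our samplers may succeed with probability far below $2^{-S}$, and they output only one state. Lower bounds for quantum rejection sampling [7] concern black-box states, whereas our gates see their parameters explicitly.

Our proof borrows several ideas. The bipartite blocks follow [2], and the Fourier estimate is an analogue of the bound for XOR random access codes in [8]. We store patterns by the Hebbian rule [9] and rescale low-dimensional operators in the spirit of Forster [10].

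## 2 Problem formulation

We first fix the models and then the class of circuits.

### 2.1 Parametrized family of models

Let $G$ be a graph with maximal cliques $\mathcal C$. Every vertex carries a variable in $\{\pm1\}$. As in [1], there is one parameter $\theta_{C,y}\in[-\beta,0]$ for each clique $C$ and each state $y$ of $C$. The model is
$$\mathbb P_\theta(x)=\frac{e^{E_\theta(x)}}{Z(\theta)},\qquad E_\theta(x)=\sum_{C\in\mathcal C}\theta_{C,x_C}.$$
We write $\theta_C$ for the parameters of clique $C$.

### 2.2 Factorized sampling

**Definition 2.1 (Factorized sampler).** A factorized sampler of *width* $S$ consists of:

- an ordering $C_1,C_2,\dots$ of $\mathcal C$ and an initial state on $S$ qubits;
- for each $k$, a completely positive, trace-nonincreasing map on these qubits, depending measurably on $\theta_{C_k}$ and on no other parameter;
- a final measurement, independent of $\theta$, that returns a state $x$ or reports failure.

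The maps are applied in order, and lost trace counts as failure. Let $Q_\theta(x)$ be the probability of returning $x$. We require $Q_\theta=\delta(\theta)\mathbb P_\theta$ for all $\theta$, and call $\delta^*=\inf_\theta\delta(\theta)$ the *success probability*.

All components may depend on $G$ and $\beta$. A gate may act on all $S$ qubits and use any number of private auxiliary qubits. Classical information that is needed later counts toward $S$. Every factorized sampler satisfies
$$\delta^*\,\mathbb P_\theta(x)\le Q_\theta(x)\le\mathbb P_\theta(x),\tag{1}$$
and our lower bound uses exactness only through (1).

The circuit of [1] has width $n+1$, since each real part extraction uses a qubit private to its clique. It achieves $\delta(\theta)=Z(\theta)/2^n\ge e^{-\beta m}$. Classical rejection sampling from the uniform distribution achieves the same with width $n$.

## 3 Main Results

We first bound the success probability of every factorized sampler. We then construct classical samplers that nearly meet the bound.

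### 3.1 The Lower Bound

**Theorem 3.1 (Width and Success Probability).** *There is an absolute constant $c>0$ with the following property. Let $\beta>0$, and let $n,m,S$ be positive integers with $n\le S\le cm$ and $m\le n^2$. There is a graph with at most $n$ vertices and at most $m$ maximal cliques, all of size at most three, on which every factorized sampler of width $S$ satisfies*
$$\ln\frac1{\delta^*}\ \ge\ c\,\beta m\sqrt{\frac nS}-n .$$

The proof is given in Appendix B.

We cut the circuit in two and give the parts to Alice and Bob. Alice chooses random couplings. Bob stores about $S/n$ random states as near-maximizers of his part of $E_\theta$. If Alice's couplings strongly favor one of these states, then a fixed reference state becomes exponentially unlikely. An exact sampler must reproduce this suppression, although Alice does not know which states matter. The next theorem shows that it can do so only by failing very often.

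**Theorem 3.2 (Postselected One-Way Tests).** *Let $F$ be a bipartite graph on $n_0=512d$ vertices with maximum degree at most $\nu$ and $n_0\nu/16$ edges. Let $d,\ell$ be positive integers with $\ell\le\nu/256$ and $S+5\le d\ell$. For a standard Gaussian vector $g\in\mathbb R^F$, put*
$$A_g(x)=\sum_{uv\in F}g_{uv}x_ux_v .$$
*Let $h$ be a random variable, independent of $g$, that determines independent uniform states $x^1,\dots,x^\ell\in\{\pm1\}^{n_0}$. Call $(g,h)$ bad if $|A_g(x^k)|>R:=d\sqrt\nu/4$ for some $k$.*

*Let $\rho_g\succeq0$ with $\operatorname{Tr}\rho_g\le1$, and $0\preceq M_h\preceq I$, be measurable families of operators on $S$ qubits. Set $q=\operatorname{Tr}\rho_gM_h$. If $q\ge e^{-L}$ with probability at least $1/2$, and $q\le e^{-K}$ on all bad pairs, then*
$$K\le4(L+d+2).$$

The proof is given in Appendix A.

The theorem allows $L$ to be much smaller or much larger than $S$. Both cases occur within the range of Theorem 3.1.

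### 3.2 The Samplers

Rejection sampling loses probability because it uses a crude upper bound on $\max_xE_\theta(x)$. Spare memory can hold a summary of $E_\theta$ that yields a better one.

**Theorem 3.3 (Matching Classical Sampler).** *Let $m\ge n$ and $S\ge n$. Every graph with at most $n$ vertices and at most $m$ maximal cliques of size at most $r$ has a classical factorized sampler of width $S$ with*
$$\ln\frac1{\delta^*}\le O\!\left(\beta m\sqrt{\frac{2^rn}{S}}\;\log^{3/2}\frac{4m}{n}\right)+n .$$

**Theorem 3.4 (Removing the Dependence on $m$).** *For $0<\varepsilon<1$, every such graph has a classical factorized sampler of width $O(2^rm\log(2+\beta m/\varepsilon))$ with $\delta^*\ge1-\varepsilon$.*

Both proofs are given in Appendix C.

## 4 Inference

We now apply these bounds to some natural ways of improving the sampler of [1]. Appendix D contains the proofs.

### 4.1 Adding Qubits

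**Corollary 4.1.** *Let $\beta=1$, $m\le n^2$ and $m/n\to\infty$. Consider factorized samplers on the worst graph with at most $n$ vertices and at most $m$ maximal cliques of size at most three.*

1. *For $n\le S=O(n)$, the best success probability is $e^{-\Theta(m)}$.*
2. *Success probability $2^{-O(n)}$ requires $S=\Omega(m)$.*
3. *Success probability $0.99$ is attainable with $S=O(m\log m)$.*

Without reuse of auxiliary qubits, the circuit of [1] occupies $n+1+m$ qubits. For larger cliques of constant size, even this many shared qubits leave a dependence on $m$.

**Corollary 4.2.** *There is an absolute constant $s$ such that, whenever $n\le cm$ and $m\le n^2$, some graph with at most $sn$ vertices and at most $m$ maximal cliques of size at most $3s$ forces $\ln(1/\delta^*)\ge c\beta\sqrt{mn}-sn$ for factorized samplers of width $2m$.*

### 4.2 Amplitude Amplification

Piatkowski and Zoufal suggest amplifying the real part extraction of each clique. If such a step uses only that clique's parameters, it is part of a single gate, and Theorem 3.1 applies.

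Global amplification runs the circuit several times. Define a *$T$-sweep sampler* as in Definition 2.1, except that it traverses its ordering $T$ times, forward or backward, with maps that may differ between sweeps.

**Corollary 4.3.** *If $n\le S$, $2ST\le cm$ and $m\le n^2$, there is a graph of the size stated in Theorem 3.1 on which every $T$-sweep sampler of width $S$ satisfies*
$$\ln(1/\delta^*)\ge c\beta m\sqrt{n/(2ST)}-n-2ST .$$

### 4.3 Biased Samples

Suppose that, conditioned on success, every state has the correct probability up to a factor $e^{\pm\xi}$. Discarding each output with probability $1-e^{-\xi}$ gives (1) with $e^{-2\xi}\delta^*$ in place of $\delta^*$. Hence the lower bounds above decrease by at most $2\xi$.

## 5 Limitations

The lower bounds require factorization. They do not apply to circuits compiled from the whole parameter vector. They are worst-case statements, and the hard graph depends on $S$.

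We do not treat error in total variation distance. The hard graphs contain triangles, so the trade-off for pairwise models remains open. A factor $\log^{3/2}(4m/n)$ separates Theorems 3.1 and 3.3.

Our samplers are economical in width but not in time. In particular, their final step may take time exponential in $n$.

## 6 Conclusion

For exact samplers that factorize over cliques of size three, with $n\le S\le cm$ and $m\le n^2$, the worst-case exponent of the success probability is $\beta m\sqrt{n/S}$, up to a polylogarithmic factor and an additive $O(n)$. It is the same for quantum and classical memory. Within this class, the dependence on the number of cliques disappears only when the sampler has nearly enough memory to store the model.

## A Proof of Theorem 3.2

### A.1 A Moment Estimate

Let $x^1,\dots,x^N$ be independent uniform states, where $N\le\nu/64$. Let $\phi_1,\dots,\phi_N$ be reals with $|\phi_k|\ge\nu^{-1/2}$. We claim that
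$$\mathbb E\exp\Big(\mathrm i\sum_{k\le N}\phi_kA_g(x^k)\Big)\le e^{-4dN}.\tag{2}$$

Averaging over the variables on the left side of $F$ gives $\prod_{u}\prod_k\cos(\phi_k\xi_{u,k})$. Here $u$ ranges over left vertices and $\xi_{u,k}=\sum_{v\sim u}g_{uv}x^k_v$.

Fix the variables on the right side. The vectors $(\xi_{u,k})_k$ are then independent for different $u$. Let $P_{u,k}$ be the orthogonal projection onto the span of $x^1,\dots,x^{k-1}$, after all entries outside the neighborhood of $u$ have been set to zero. Given $\xi_{u,1},\dots,\xi_{u,k-1}$, the variable $\xi_{u,k}$ is Gaussian with variance
$$v_{u,k}=\deg u-\|P_{u,k}x^k\|^2\le\nu .$$
Put $t=v_{u,k}/\nu\in[0,1]$. Whatever the conditional mean is, we have
$$\mathbb E\cos^2(\phi_k\xi_{u,k})\le\tfrac12(1+e^{-2t})=e^{-t}\cosh t\le e^{-t/2}.$$
The conditional expectation of $|\cos(\phi_k\xi_{u,k})|$ is thus at most $e^{-t/4}$. With $\Pi_k=\sum_uP_{u,k}$, the left side of (2) is at most
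$$\mathbb E\prod_{k\le N}\exp\Big(-\frac{|F|-(x^k)^\top\Pi_kx^k}{4\nu}\Big).$$

The matrix $\Pi_k$ depends only on the earlier states. It satisfies $0\preceq\Pi_k\preceq\nu I$ and $\operatorname{Tr}\Pi_k\le n_0N$. For any such matrix $\Pi$, write $e^{x^\top\Pi x/4\nu}=\mathbb E_z\,e^{z^\top\Pi^{1/2}x/\sqrt{2\nu}}$ with $z$ standard Gaussian. Using $\cosh t\le e^{t^2/2}$, we get
$$\mathbb E_x\,e^{x^\top\Pi x/4\nu}\le\det\big(I-\Pi/2\nu\big)^{-1/2}\le e^{\operatorname{Tr}\Pi/2\nu}\le e^{n_0/128}.$$
Since $|F|/4\nu=n_0/64$, each factor has conditional expectation at most $e^{-n_0/128}=e^{-4d}$. This proves (2).

### A.2 Fourier Coefficients of the Acceptance Probability

Fix $1\le j\le\ell$ and reals $\phi_1,\dots,\phi_j$ with $|\phi_k|\ge\nu^{-1/2}$. Define
$$W_g=\mathbb E_h\Big[M_h\exp\Big(\mathrm i\sum_{k\le j}\phi_kA_g(x^k)\Big)\Big].$$
Let $t=\lceil\ell/j\rceil$, so that $2tj\le4\ell\le\nu/64$. Expand $\mathbb E_g\operatorname{Tr}(W_gW_g^\dagger)^t$ over $2t$ independent copies of $h$.

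The trace of a product of operators $M_h$ has modulus at most $2^S$. For fixed copies of $h$, the expectation of the phase over $g$ is positive, because the phase is the exponential of $\mathrm i$ times a centered Gaussian. Therefore (2) gives
$$\mathbb E_g\operatorname{Tr}(W_gW_g^\dagger)^t\le2^Se^{-8dtj}.$$
As $S\le d\ell\le dtj$, we obtain
$$\Big|\mathbb E\,q\,e^{\mathrm i\sum_{k\le j}\phi_kA_g(x^k)}\Big|=|\mathbb E_g\operatorname{Tr}\rho_gW_g|\le\mathbb E_g\|W_g\|\le2^{S/2t}e^{-4dj}\le e^{-3.5dj}.\tag{3}$$

### A.3 A Test Function Without Low Frequencies

Consider the polynomial
$$\pi(z)=\sum_{k=d}^{2d-1}\binom{2d-1}{k}z^k(1-z)^{2d-1-k}.$$
All its monomials have degree at least $d$, and the absolute values of its coefficients sum to at most $3^{2d-1}$. The difference $1-\pi(z)$ is the same sum over $k<d$. If $|z|=1$ and $|1-z|\le1/4$, this gives $|1-\pi(z)|\le4^{d-1}4^{-d}=1/4$.

Hence $w(s)=2\operatorname{Re}\pi(e^{\mathrm is/(d\sqrt\nu)})$ is at least $1$ on $[-R,R]$. It is a combination of exponentials $e^{\mathrm i\phi s}$ with $|\phi|\ge\nu^{-1/2}$, whose coefficients have absolute sum at most $9^d$.

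Put $\Psi=\prod_{k\le j}w(A_g(x^k))$. Then $|\Psi|\le9^{dj}$, and $\Psi\ge1$ unless $(g,h)$ is bad. If $q\le\varepsilon$ on all bad pairs, it follows that $q\le q\Psi+2\cdot9^{dj}\varepsilon$ everywhere. By (3) and $\ln9<2.2$,
$$\mathbb E\,q\le e^{-dj}+2\cdot9^{dj}\varepsilon\qquad(1\le j\le\ell).\tag{4}$$

### A.4 The Two Regimes

**Case $L+2\le d\ell$.** Take $j=\lceil(L+2)/d\rceil$ in (4). Then
$$\tfrac12e^{-L}\le e^{-L-2}+2\cdot9^{dj}e^{-K}.$$
Thus $K\le\ln6+L+2.2(L+2+d)\le4(L+d+2)$.

**Case $L+2>d\ell$.** We first rescale the operators, using a regularized form of the fixed point equation in [11]. Put $\epsilon=e^{-L}$ and $\Gamma=2^{S+2}$. By Brouwer's theorem, there is an operator $\sigma$ with $\epsilon I\preceq\sigma\preceq(1+\epsilon)I$ such that
$$\sigma=\epsilon I+\mathbb E_g[\omega_g\rho_g],\qquad \omega_g=\frac1{1+\operatorname{Tr}(\sigma^{-1}\rho_g)/\Gamma}.$$
Since $1-\omega_g=\omega_g\operatorname{Tr}(\sigma^{-1}\rho_g)/\Gamma$, we have $\mathbb E(1-\omega_g)\le2^S/\Gamma=1/4$. Set $\bar q_h=\mathbb E_g[\omega_gq]$ and
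$$\tilde\rho_g=\frac{\omega_g}{\Gamma}\,\sigma^{-1/2}\rho_g\sigma^{-1/2},\qquad \tilde M_h=\frac{\sigma^{1/2}M_h\sigma^{1/2}}{\epsilon+\bar q_h}.$$
Then $\operatorname{Tr}\tilde\rho_g=1-\omega_g\le1$. Moreover $\tilde M_h\preceq I$, because
$$\|\sigma^{1/2}M_h\sigma^{1/2}\|=\|M_h^{1/2}\sigma M_h^{1/2}\|\le\epsilon+\bar q_h .$$
So (4) applies to
$$\tilde q=\operatorname{Tr}\tilde\rho_g\tilde M_h=\frac{\omega_gq}{\Gamma(\epsilon+\bar q_h)},$$
which is at most $e^{L-K}/\Gamma$ on bad pairs.

Let $a_h=\mathbb E_g[\omega_g\mathbf 1(q\ge\epsilon)]\le1$. We have $\bar q_h\ge\epsilon a_h$ and $\mathbb E a_h\ge1/2-1/4$. Consequently,
$$\mathbb E\tilde q=\frac1\Gamma\,\mathbb E\frac{\bar q_h}{\epsilon+\bar q_h}\ge\frac{\mathbb Ea_h}{2\Gamma}\ge\frac1{8\Gamma}.$$
Take $j=\ell$ in (4). Since $e^{-d\ell}\le e^{-S-5}\le1/(16\Gamma)$, we get $e^K\le32\cdot9^{d\ell}e^L$. Thus $K\le\ln32+L+2.2(L+2)\le4(L+2)$. ∎

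## B Proof of Theorem 3.1

We use three absolute constants: $\eta$ is small with $1/\eta$ a multiple of $4$, $c_1$ is small, and $C_2$ is large in terms of $c_1$. The constant $c$ is chosen last. Put
$$p=\lceil C_2S/n\rceil,\qquad\nu=p/\eta^4,\qquad\kappa=1024\Big\lfloor\frac{c_1n}{1024\,\nu}\Big\rfloor,\qquad\mu=\Big\lfloor\frac{c_1m}{n\nu}\Big\rfloor .$$
We have $\nu=O(S/n)$ and $S/n\le cm/n\le cn$. For small $c$, both floors are therefore positive, and
$$c_1n/2\le\nu\kappa\le c_1n,\qquad c_1m/(2n)\le\nu\mu\le c_1m/n.\tag{5}$$

### B.1 The Graph

Let each of $H_1,H_2$ be a disjoint union of $\kappa$ copies of $K_{\nu,\nu}$. We call these copies *blocks*. Each block has a left and a right side.

A superconcentrator is a directed acyclic graph with $N$ sources as inputs and $N$ sinks as outputs, in which any $k$ inputs can be linked to any $k$ outputs by $k$ vertex-disjoint paths, with no control over the pairing. Superconcentrators of size $O(N)$ exist [12].

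Take one with inputs $V(H_1)$ and outputs $V(H_2)$. Subdivide its edges and forget their directions. We call the resulting edges *wires*. Together with $H_1$ and $H_2$ they form a triangle-free graph, the *skeleton*.

Add the following pairwise nonadjacent vertices, called *tags*:

- $\mu$ tags adjacent to all vertices of $H_1\cup H_2$;
- $\nu\mu$ tags adjacent to all skeleton vertices except the right vertices of $H_1\cup H_2$;
- $\nu\mu$ tags adjacent to all skeleton vertices except the left vertices of $H_1\cup H_2$.

This is the graph $G$. Each maximal clique consists of one tag and one or two skeleton vertices. Every edge of $H_1\cup H_2$ lies in exactly $\mu$ triangles, and every wire lies in at least $\nu\mu$ triangles.

There are $O(\nu\kappa+\nu\mu)$ vertices and $O(\nu^2\kappa\mu)$ maximal cliques. By (5) and $m\le n^2$, these numbers are at most $n$ and $m$ when $c_1$ is small.

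A triangle on the skeleton edge $uv$ can contribute $tx_ux_v-\beta/2$ to $E_\theta$, for any $|t|\le\beta/2$. We ignore additive constants and set all unused parameters to zero.

### B.2 Cutting the Circuit

Fix a sampler with $\delta^*>0$. At a given point of its ordering, call an edge of $H_1\cup H_2$ *early* if more than half of its triangles have occurred, and *late* otherwise. Each step creates at most one early edge.

Cut at the first point where one of the two graphs has $\nu^2\kappa/8$ early edges. By symmetry, let it be $H_1$. Alice holds the cliques before the cut and Bob holds the rest. With $J=\beta\mu/4$, Alice can put any coupling in $[-J,J]$ on an early edge. Bob can do the same on a late edge.

**Alice's edges.** Let $V_A$ be the vertex set of the $\kappa/4$ blocks of $H_1$ with the most early edges, and put $n_0=|V_A|=\nu\kappa/2$. These blocks contain at least $\nu^2\kappa/32=n_0\nu/16$ early edges. Let $F$ consist of exactly that many.

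**Bob's edges.** Put $D=\eta^2\nu$. In each block of $H_2$, take the $4D$ right vertices with the fewest early edges. Call them *selectors*, and split them into a first and a second half of size $2D$. In total there are $8\eta^2n_0$ selectors, and they meet at most $D\nu\kappa/2$ early edges.

Hence at least $n_0$ of the $\nu\kappa$ left vertices of $H_2$ have at most $D$ early edges to selectors. Each of them has at least $D$ late edges to each half in its block.

Link $V_A$ to $n_0$ such vertices by disjoint paths of wires. For $u\in V_A$, let $N(u)$ be a set of $D$ selectors joined by late edges to the far end of its path. Choose them from the first half if $u$ is a left vertex, and from the second half otherwise.

**The reduced model.** Give every wire on these paths the fixed coupling $\nu J$. Let Alice choose couplings $a$ on $F$, and let Bob choose couplings $b$ on his selected edges.

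If the variables on a path are not all equal, set them to the value at its far end. This gains at least $2\nu J$ on the wires and loses at most $2\nu J$ on $F$. Up to a constant, $\max E_\theta$ is therefore the maximum of
$$\mathcal E(x,y)=\sum_{uv\in F}a_{uv}x_ux_v+\sum_{u\in V_A}x_u\sum_{v\in N(u)}b_{uv}y_v ,$$
where $x$ is a state of $V_A$ and $y$ is a state of the selectors.

Extend a pair $(x^0,y^0)$ to a state $z$ of $G$ by copying along the paths and setting all other variables to $1$. Put $\Delta=\max\mathcal E-\mathcal E(x^0,y^0)$. Since $e^{\max E_\theta}\le Z(\theta)\le2^ne^{\max E_\theta}$, inequality (1) gives
$$\delta^*2^{-n}e^{-\Delta}\le Q_\theta(z)\le e^{-\Delta}.\tag{6}$$

### B.3 The Parameters

We use four standard facts.

- **(F1)** If $f_1,\dots,f_M$ are $L$-Lipschitz functions of a standard Gaussian vector, then $\mathbb E\max f_k\le\max\mathbb Ef_k+L\sqrt{2\ln M}$ [13].
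- **(F2)** For such a function, $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$ [13].
- **(F3)** If two finite Gaussian processes have equal means and the increments of the first have no larger variances, then the expected maximum of the first is no larger [14, Theorem 2.2.3].
- **(F4)** A uniform $D\times p$ sign matrix $Y$ with $p\le D$ satisfies $\mathbb E\|Y\|^2\le D+O(\sqrt{Dp})$ [15, Theorem 4.6.1].

In this subsection, implicit constants do not depend on $\eta$. Note that $p/D=\eta^2$ and $D^2/p=\nu$. Put $\Lambda=n_0\sqrt\nu$ and $\alpha=\sqrt\eta$.

For selector states $y^0,\dots,y^{p-1}$, let $Y_u$ be the $D\times p$ matrix of their entries on $N(u)$, and set $s_u=\sqrt{D/p}\,\|Y_u\|$. By (F4), we can fix these states so that
$$\sum_us_u^2\le(1+O(\eta))\,n_0\nu.\tag{7}$$

Alice draws a standard Gaussian $g\in\mathbb R^F$, and we write $A=A_g$. Bob draws independent standard Gaussians $h_{u,k}$ for $u\in V_A$ and $0\le k<p$. He sets
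$$x^k_u=\operatorname{sign}h_{u,k},\qquad\gamma_{uv}=p^{-1/2}\sum_kh_{u,k}y^k_v,$$
$$f_u(y)=\sum_{v\in N(u)}\gamma_{uv}y_v,\qquad B(x,y)=\sum_ux_uf_u(y).$$
Each $\gamma_{uv}$ is a standard Gaussian. Each $f_u(y)$ is linear and $s_u$-Lipschitz in $(h_{u,k})_k$.

Let a bar denote clipping to $[-1/\eta,1/\eta]$, and let $\bar A,\bar B$ be the forms with clipped coefficients. The players use
$$a_{uv}=J\eta\alpha\,\bar g_{uv},\qquad b_{uv}=J\eta\,\bar\gamma_{uv}.$$
These couplings lie in $[-J,J]$, and $\mathcal E=J\eta(\alpha\bar A+\bar B)$.

**Lemma B.1.** *Put $E_0=\sqrt{2/\pi}\,\Lambda$. There is an absolute constant $C_1$ such that, with probability at least $1/2$, all of the following are at most $\tau:=C_1\eta\Lambda$:*
$$X_1=\max|A-\bar A|,\qquad X_2=\max|B-\bar B|,\qquad X_3=|A(x^0)|,$$
$$X_4=\max_k|B(x^k,y^k)-E_0|,\qquad X_5=\max(\alpha A+B)-(\alpha A+B)(x^0,y^0).$$

*Proof.* The five variables are nonnegative. By Markov's inequality, it suffices to show that each has mean $O(\eta\Lambda)$. A standard Gaussian is clipped with probability at most $\eta^2$.

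*$X_1$.* By (F2), $\mathbb E(g_{uv}-\bar g_{uv})^2\le\eta^2$. Given their absolute values, these differences have independent uniform signs. The sub-Gaussian maximal inequality over $2^{n_0}$ states gives $\mathbb EX_1=O(\eta\sqrt{|F|n_0})=O(\eta\Lambda)$.

*$X_2$.* We have $X_2=\max_y\sum_u|e_u(y)|$, where $e_u(y)=\sum_{v\in N(u)}(\gamma_{uv}-\bar\gamma_{uv})y_v$ has mean zero. If $t$ of these $D$ coefficients are clipped, the gradient of $e_u(y)$ has norm at most $s_u\sqrt{t/D}$. So $e_u(y)$ is $s_u$-Lipschitz, and (F2) gives $\mathbb E|e_u(y)|\le\eta s_u$.

By (7), the sum $\sum_u|e_u(y)|$ has mean $O(\eta\Lambda)$ and Lipschitz constant $O(\sqrt{n_0\nu})$. There are $2^{8\eta^2n_0}$ states $y$, so (F1) gives $\mathbb EX_2=O(\eta\Lambda)$.

*$X_3$.* Since $n_0\ge\nu\ge\eta^{-4}$, we have $\mathbb EX_3\le\sqrt{|F|}\le\eta\Lambda$.

*$X_4$.* The terms $x^k_uf_u(y^k)$ are independent over $u$. Each has mean $\sqrt{2/\pi}\,D/\sqrt p=\sqrt{2\nu/\pi}$ and variance at most $s_u^2$. Thus $\mathbb EB(x^k,y^k)=E_0$, and
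$$\mathbb EX_4\le\Big(p\sum_us_u^2\Big)^{1/2}=O\big(\Lambda\sqrt{p/n_0}\big)=O(\eta\Lambda).$$

*$X_5$.* The degree bound gives $\mathbb E(A(x)-A(x'))^2\le\nu\|x-x'\|^2$. Condition on $h$ and apply (F3) to replace $A(x)$ by $\sqrt\nu\sum_ug'_ux_u$, with new standard Gaussians $g'_u$. Maximizing over $x$ yields
$$\mathbb E\max(\alpha A+B)\le\mathbb E\max_y\sum_u\big|f_u(y)+\alpha\sqrt\nu\,g'_u\big| .$$
Each summand is the absolute value of a centered Gaussian with variance at most $s_u^2+\eta\nu$. By (7) and Cauchy–Schwarz, the sum has mean at most $(1+O(\eta))E_0$. Its Lipschitz constant is $O(\sqrt{n_0\nu})$. By (F1), the right side is at most $E_0+O(\eta\Lambda)$. Finally, $\mathbb E(\alpha A+B)(x^0,y^0)=E_0$. ∎

### B.4 Applying Theorem 3.2

Fix a value of $x^0$ for which the event of Lemma B.1 has conditional probability at least $1/2$, and condition on it. The states $x^1,\dots,x^{p-1}$ remain independent and uniform. The reference state $z$ is now fixed. The variables $X_1,X_3$ depend only on $g$, and $X_2,X_4$ depend only on $h$.

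Let $\rho_g$ be the unnormalized state at the cut. Let $M_h$ be the measurement operator for the event that the rest of the circuit returns $z$. Replace $\rho_g$ by zero if $X_1$ or $X_3$ exceeds $\tau$. Replace $M_h$ by zero if $X_2$ or $X_4$ exceeds $\tau$. Unless one of these replacements occurs, $q=Q_\theta(z)$.

Take $\ell=p-1$ and $d=n_0/512$, so that $R=\Lambda/2048$. We have $\ell\le\eta^4\nu\le\nu/256$. By (5), $d\ell\ge6S\ge S+5$ when $C_2$ is large.

On the event of Lemma B.1, we have $\Delta\le J\eta(X_5+2X_1+2X_2)\le5J\eta\tau$. By (6), $q\ge e^{-L}$ with probability at least $1/2$, where
$$L=\ln(1/\delta^*)+n\ln2+5J\eta\tau .$$

Now let $(g,h)$ be bad with $q>0$. Then $X_1,\dots,X_4\le\tau$, and $|A(x^k)|>R$ for some $k\ge1$. Negating $x$ on the left vertices and $y$ on the first halves preserves $B$ and negates $A$. So there is a pair $(x,y)$ with $A(x)>R$ and $B(x,y)\ge E_0-\tau$.

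Its value of $\alpha A+B$ exceeds that of $(x^0,y^0)$ by at least $\alpha R-3\tau$. Clipping changes this difference by at most $4\tau$. By (6), $q\le e^{-K}$ with
$$K=J\eta(\alpha R-7\tau).$$

Theorem 3.2 now gives
$$4\ln\frac1{\delta^*}\ge J\eta\Lambda\Big(\frac{\sqrt\eta}{2048}-27C_1\eta\Big)-4(n\ln2+d+2).$$
Choose $\eta$ so that $27C_1\eta\le\sqrt\eta/4096$. Since $n\ge\kappa\ge1024$ and $d\le n/1024$, we have $n\ln2+d+2\le n$. Finally, (5) gives
$$J\Lambda=\tfrac14\beta\mu n_0\sqrt\nu=\Omega(\beta m/\sqrt\nu)=\Omega\big(\beta m\sqrt{n/S}\big).\qquad∎$$

## C Proofs of Theorems 3.3 and 3.4

**A covering bound.** For a nonempty set $I$ of cliques, let $\mathcal K_I$ be the set of functions $\sum_{C\in I}\theta_{C,x_C}$ with parameters in $[-\beta,0]$. For $0<\varepsilon\le1$, it has a subset $\mathcal N_I$ of size $\exp(O(2^rn/\varepsilon^2))$ that approximates every element uniformly within $\varepsilon\beta|I|$.

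This is the dual Sudakov inequality [16, Section 3.3], and we recall the argument. Use the seminorm $\|\theta\|_*=\max_x|\sum_{C\in I}\theta_{C,x_C}|$. A standard Gaussian vector has mean seminorm at most $2\sqrt{n|I|}$. So the ball of radius $4\sqrt{n|I|}$ has Gaussian measure at least $1/2$.

Take any family of parameter vectors at pairwise distances above $\varepsilon\beta|I|$, and scale it by $t=8\sqrt{n/|I|}/(\varepsilon\beta)$. The translates of the ball by the scaled vectors are disjoint. By symmetry of the ball, each has measure at least
$$\tfrac12e^{-t^2\|\theta\|_2^2/2}\ge\tfrac12e^{-32\cdot2^rn/\varepsilon^2}.$$
This bounds the size of the family, and a maximal family gives $\mathcal N_I$.

**Proof of Theorem 3.3.** Let $1/\varepsilon$ be an integer and put $\lambda=\log_2(4m/n)$. Let $\theta^+$ be $\theta$ rounded up to multiples of $\varepsilon\beta$.

Draw $x$ uniformly. At clique $C$, continue with probability $\exp(\theta_{C,x_C}-\theta^+_{C,x_C})$, and add $\theta^+_{C,x_C}$ to a counter. The counter ends at $E_{\theta^+}(x)$.

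In parallel, build a deterministic summary of $E_{\theta^+}$ by merging and reducing, as in [17]. Split the ordering into groups of at most $n$ cliques, and make these the leaves of a binary tree with at most $\lambda$ levels. Buffer the rounded parameters of the current group. When the clique set $I$ of a node is complete, store the nearest element of $\mathcal N_I$ to the buffered function, or to the sum of its children's summaries. Then discard that input.

Each level adds error at most $\varepsilon\beta m$. Hence the root summary $\hat E$ is uniformly within $\lambda\varepsilon\beta m$ of $E_{\theta^+}$.

Put $U=\max\hat E+\lambda\varepsilon\beta m$, and return $x$ with probability $\exp(E_{\theta^+}(x)-U)\le1$. Then $Q_\theta(x)=2^{-n}e^{E_\theta(x)-U}$. Since $U$ does not depend on $x$, the sampler is exact. Also $U\le\max E_\theta+3\lambda\varepsilon\beta m$, so
$$\delta^*\ge2^{-n}e^{-3\lambda\varepsilon\beta m}.$$

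At most $\lambda$ summaries are stored at a time. There are at most $2^n$ cliques, so the counter takes $O(n+\log(1/\varepsilon))$ bits. The total width is thus at most $C'2^rn\lambda/\varepsilon^2$ for an absolute constant $C'$.

If $S\ge C'2^rn\lambda$, take $1/\varepsilon=\lfloor\sqrt{S/(C'2^rn\lambda)}\rfloor$. Otherwise plain rejection sampling, with $\delta^*\ge e^{-\beta m}$, already meets the stated bound. ∎

**Proof of Theorem 3.4.** Round $\theta$ up to multiples of $\varepsilon/m$ to obtain $\theta^+$. For each $(C,y)$, store $\theta^+_{C,y}$ and an independent bit $b_{C,y}$ that equals $1$ with probability $\exp(\theta_{C,y}-\theta^+_{C,y})$.

At the end, draw $x$ from $\mathbb P_{\theta^+}$ and return it if $b_{C,x_C}=1$ for all $C$. Then $Q_\theta(x)=e^{E_\theta(x)}/Z(\theta^+)$. The sampler is exact, and $\delta(\theta)=Z(\theta)/Z(\theta^+)\ge e^{-\varepsilon}\ge1-\varepsilon$. ∎

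## D Proofs of the Corollaries

**Corollary 4.1.** The first item follows from Theorem 3.1 and plain rejection sampling. For the second, Theorem 3.1 at width $\lfloor cm\rfloor$ gives $\ln(1/\delta^*)=\Omega(\sqrt{mn})=\omega(n)$, which also holds at every smaller width. The third is Theorem 3.4. ∎

**Corollary 4.2.** Take the graph of Appendix B for $S=\lfloor cm\rfloor$, and put $s=\lceil4/c\rceil$, so that $sS\ge2m$. Replace every vertex by $s$ mutually adjacent copies, and join all copies of adjacent vertices. The maximal cliques are exactly the sets $C\times[s]$.

Each of the $s$ layers can carry its own model with parameter range $\beta/s$. Make the cut of Section B.2 and use the resulting edges and paths in every layer. This multiplies $n$, $n_0$, $d$ and the number of selectors by $s$, and it divides $J$ by $s$. The quantities $\nu$, $D$, $p$ and $J\Lambda$ are unchanged.

Sections B.3 and B.4 therefore apply at width $sS$. They give $\ln(1/\delta^*)\ge c\beta m\sqrt{n/S}-sn\ge c\beta\sqrt{mn}-sn$. ∎

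**Corollary 4.3.** Use the graph for width $2ST$ and make the same cut. Alice's cliques form one contiguous part of each sweep, so they define $T$ completely positive, trace-nonincreasing maps.

She applies each map to half of a maximally entangled state and sends the results, which occupy $2ST$ qubits. Bob runs the sampler and applies her maps by postselected teleportation. This multiplies every output probability by $4^{-ST}$.

Inequality (6) thus holds for a one-way protocol on $2ST$ qubits, with $4^{-ST}\delta^*$ in place of $\delta^*$. The rest of Appendix B is unchanged. ∎
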